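# A Short Proof of the Dominating-Set Condition for Security Allocation under Stealthy Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper revisits a theorem of Nguyen, Teixeira, and Medvedev on undirected connected networks attacked at one vertex. It states that the expected worst-case impact of stealthy attacks is finite for every attack vertex exactly when the monitors form a dominating set. We give a direct proof in which both implications come from deleting the attack vertex and making one substitution. On a finite horizon, the proof allows all positive self-loop gains. On the infinite horizon, sufficiency uses a minimum-phase condition on the gains, which the control design of the original paper enforces. Finally, an exact example shows that this condition cannot be omitted.

**Index Terms**—Dominating set, networked control system, output-to-output gain, stealthy attack.

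## I. Introduction

The operator of a power, water, or traffic network can usually monitor only a few of its components. An adversary who corrupts one control input may therefore disturb the network while every measured signal remains small. Before optimizing sensor locations, the operator needs to know which locations limit this disturbance at all.

The disturbance can be measured by the output-to-output gain of Teixeira, Sandberg, and Johansson [1], who characterized its finiteness through invariant zeros. For networks with one monitor, a relative-degree condition was derived in [2], and unstable zeros were removed by raising the self-loop gains in [3]. Building on these studies, Nguyen, Teixeira, and Medvedev [4, Th. 2] showed that, with gains designed in this way, the admissible monitor sets are the dominating sets. Later studies treat energy-limited attacks [5], positive networks [6], and more general antagonistic control problems [7]. We know of no simpler proof of the dominating-set theorem than the one in [4].

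That proof, however, is indirect. It passes to an upper bound involving one monitor at a time, imports the criterion of [1], shifts the finite zeros, compares the zeros at infinity, and converts relative degrees into adjacency. Moreover, its necessity argument shows that the upper bound is infinite, whereas the theorem requires attacks that evade all the monitors at once.

In this paper, we work with the differential equation itself. The attack reaches the other vertices along a single vector $b$, which is supported on the neighbors of the attack vertex. We subtract a scalar signal times $b$ from the state of those vertices. Taking the signal from a neighboring monitor proves sufficiency, and taking a fast oscillation proves necessity. We make three contributions:

1. We prove [4, Th. 2] for all positive gains on finite horizons, and under the gain design of [4] on the infinite horizon. Beyond elementary calculus and linear algebra, the only tool is Young's convolution inequality. The criterion of [1], zeros at infinity, and relative degrees are not used.
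2. For every non-dominating monitor set, we construct attacks of unbounded impact that evade all the monitors simultaneously.
3. We show that, without a condition on the gains, a dominating set can have infinite cost on the infinite horizon.

The ingredients have precedents. The substitution used for sufficiency is the classical decoupling step of unknown-input observers [8], or equivalently the normal form of a system of relative degree one [9, Ch. 13]. Grounded Laplacians and related coordinates were used to study network zeros in [10], [11]. The uniform shift of the gains is due to [3], and the fast oscillation is the time-domain counterpart of the infinite-zero argument in [2], [4]. No result from these works is assumed below.

Section II sets up the model, and Section III proves the theorem. Section IV gives the example, and Section V concludes. The three lemmas are proved in the appendices. We first fix some notation.

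**Notation:** $\mathcal G=(\mathcal V,\mathcal E,A)$ is an undirected connected graph with $N\ge2$ vertices. The entries $A_{ij}=A_{ji}$ are positive on edges and zero elsewhere, including on the diagonal. Vertex $i$ has neighbor set $\mathcal N_i$ and degree $\Delta_i=\sum_jA_{ij}$. We write $L=\mathrm{diag}(\Delta_i)-A$ and $\mathcal V_{-a}=\mathcal V\setminus\{a\}$. The coordinate vectors are $e_i$, and $|\cdot|$ is the Euclidean norm of a vector or the cardinality of a set. The space $\mathcal L_{2e}$ consists of the locally square-integrable signals on $[0,\infty)$. For a horizon $T\in(0,\infty]$, put

$$
\|f\|_T^2=\frac1T\int_0^T|f(t)|^2\,dt\quad(T<\infty),\qquad
\|f\|_T=\limsup_{\tau\to\infty}\|f\|_\tau\quad(T=\infty).
$$

A linear map is Hurwitz if all its eigenvalues have negative real parts.

## II. Problem Description

This section recalls the model and the costs of [4], and then makes its requirement on the gains explicit.

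### A. Network under attack

Each vertex has a scalar state $x_i$ and a self-loop gain $\theta_i>0$. An attack $\zeta\in\mathcal L_{2e}$ at vertex $a$ produces

$$
\dot x=-\bar Lx+e_a\zeta,\qquad x(0)=0,\qquad \bar L=L+\mathrm{diag}(\theta_i). \tag{1}
$$

The matrix $\bar L$ is symmetric and positive definite. The control law of [4] is the case of unit edge weights.

### B. Attack impact and defense cost

The defender monitors a set $\mathcal M\subseteq\mathcal V$ with alarm thresholds $\delta_m>0$. The worst-case impact on a target $\rho\in\mathcal V_{-a}$ is

$$
J_\rho(a,\mathcal M)=\sup\big\{\|x_\rho\|_T^2:\ \zeta\in\mathcal L_{2e},\ \ \|x_m\|_T^2\le\delta_m\ \ \forall m\in\mathcal M\big\}. \tag{2}
$$

Given positive probabilities $\pi_a(\rho)$ and a finite sensor cost $\mathfrak c$, the expected impact and the defense cost are

$$
Q(a,\mathcal M)=\sum_{\rho\in\mathcal V_{-a}}\pi_a(\rho)J_\rho(a,\mathcal M),\qquad
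R(a,\mathcal M)=\mathfrak c(|\mathcal M|)+Q(a,\mathcal M). \tag{3}
$$

### C. Self-loop gains

The following notion is needed only when $T=\infty$.

**Definition 1 (Finite invariant zero):** A number $\lambda\in\mathbb C$ is a *zero of the pair* $(a,m)$ if some nonzero $\bar x\in\mathbb C^N$ satisfies $\bar x_m=0$ and $(\lambda I+\bar L)\bar x\in\mathbb Ce_a$. ◁

**Assumption 1:** For every $m\in\mathcal M$ and $a\in\mathcal N_m$, all zeros of $(a,m)$ have negative real parts. ◁

**Remark 1:** The statement of [4, Th. 2] does not mention the gains, but its proof relies on the design in [4, Lem. 3]. That design adds to all the gains a constant exceeding the real part of every zero, and so enforces Assumption 1. Section IV shows that the infinite-horizon statement is false for unrestricted gains. The sensor-budget assumption of [4] is not needed here. ◁

## III. Characterizing the Admissible Monitor Sets

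We first remove the attack vertex from the dynamics. We then treat attack vertices with and without a nearby monitor, and combine the two cases.

### A. Removing the attack vertex

Fix $a$ and index vectors by $\mathcal V_{-a}$. Let $z=(x_i)_{i\ne a}$ and $b=(A_{ia})_{i\ne a}$, and let $K$ be $\bar L$ without row and column $a$. Then $K$ is symmetric positive definite, and $b_i\neq0$ exactly when $i\in\mathcal N_a$. System (1) becomes

$$
\dot z=-Kz+b\,x_a,\qquad z(0)=0, \tag{4}
$$

$$
\zeta=\dot x_a+\bar L_{aa}x_a-b^\top z,\qquad x_a(0)=0. \tag{5}
$$

The adversary can thus realize any smooth signal $x_a$ with $x_a(0)=0$, by solving (4) and reading $\zeta$ from (5).

We use one standard estimate. If $\dot w=Fw+gy$ with $w(0)=0$ and a scalar input $y$, then $w$ is the convolution of $e^{Ft}g$ with $y$. Young's inequality, $\|h*y\|_{L^2}\le\|h\|_{L^1}\|y\|_{L^2}$, gives

$$
\|w\|_T\le\Big(\int_0^T|e^{Ft}g|\,dt\Big)\|y\|_T , \tag{6}
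$$

where the case $T=\infty$ follows by taking upper limits. The integral is finite if $T<\infty$ or if $F$ is Hurwitz.

### B. Attack vertices with a nearby monitor

For $m\in\mathcal N_a$, define

$$
v=b/b_m,\qquad P=I-ve_m^\top,\qquad \mathcal W=\{w:w_m=0\},\qquad F=-PK|_{\mathcal W}.
$$

The matrix $P$ is the projection onto $\mathcal W$ whose kernel is spanned by $b$. Hence $F$ maps $\mathcal W$ into itself, and applying $P$ to (4) eliminates $x_a$. The first lemma expresses Assumption 1 in terms of $F$.

**Lemma 1:** For $m\in\mathcal N_a$, the zeros of $(a,m)$ are the eigenvalues of $F$. Adding $\theta_0$ to every gain replaces $F$ by $F-\theta_0I$. ◁

*Proof:* Given in Appendix I. ∎

The second lemma shows that one nearby monitor bounds all the targets together.

**Lemma 2:** Let $m\in\{a\}\cup\mathcal N_a$. If $T=\infty$ and $m\ne a$, suppose that all zeros of $(a,m)$ have negative real parts. Then there is a finite constant $C$ such that $\|z\|_T\le C\|x_m\|_T$ for every $\zeta\in\mathcal L_{2e}$. ◁

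*Proof:* Given in Appendix II. ∎

### C. Attack vertices without a nearby monitor

A fast oscillation at $a$ can move the neighbors of $a$ while leaving the more distant vertices almost at rest. This yields the third lemma.

**Lemma 3:** Suppose that $\{a\}\cup\mathcal N_a$ contains no monitor. Then, for all positive gains and all $T\in(0,\infty]$, we have $J_\rho(a,\mathcal M)=\infty$ for every $\rho\in\mathcal N_a$. ◁

*Proof:* Given in Appendix III. ∎

### D. Dominating sets

**Definition 2 (Dominating set):** The set $\mathcal M$ is *dominating* if it meets $\{a\}\cup\mathcal N_a$ for every $a\in\mathcal V$. ◁

**Theorem 1:** Consider the system (1) on an undirected connected graph with positive gains. Suppose that either $T<\infty$, or $T=\infty$ and Assumption 1 holds. Then $Q(a,\mathcal M)$ and $R(a,\mathcal M)$ are finite for every $a\in\mathcal V$ if, and only if, $\mathcal M$ is dominating.

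Moreover, starting from any positive gains, Assumption 1 holds for every $\mathcal M$ once a sufficiently large common constant is added to them. ◁

*Proof:* The sum in (3) has finitely many nonnegative terms and positive weights. Hence each of $Q(a,\mathcal M)$ and $R(a,\mathcal M)$ is finite exactly when $J_\rho(a,\mathcal M)$ is finite for all $\rho\neq a$.

For sufficiency, let $\mathcal M$ be dominating, fix $a$, and choose a monitor $m\in\{a\}\cup\mathcal N_a$. Every target state $x_\rho$ is a coordinate of $z$, so Lemma 2 gives $J_\rho(a,\mathcal M)\le C^2\delta_m$.

For necessity, let $\mathcal M$ be non-dominating, and choose $a$ with no monitor in $\{a\}\cup\mathcal N_a$. By connectedness, $a$ has a neighbor $\rho$, and Lemma 3 gives $J_\rho(a,\mathcal M)=\infty$.

Finally, by Lemma 1, the adjacent pairs have finitely many zeros in total. Adding $\theta_0$ to the gains moves each of them to the left by $\theta_0$, which proves the last claim. ∎

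The next two remarks are supplements and are not used in the proof.

**Remark 2 (Total energy):** Under Assumption 1, Theorem 1 also holds if signals in (2) are measured by $\int_0^\infty|f|^2dt$. For sufficiency, the integrals in (6) used in Appendix II converge, so one constant $C$ serves all horizons.

For necessity, take $\omega\in2\pi\mathbb N$ in Appendix III and set $\varphi=0$ after $t=1$. Since $\varphi(1)=\dot\varphi(1)=0$, (5) still defines an attack in $\mathcal L_{2e}$. For $t\ge1$ we have $w(t)=e^{-K(t-1)}w(1)$. Thus $\int_0^\infty|w|^2dt=O(\omega^{-2})$ while $\int_0^\infty\varphi^2dt=1$, and the same scaling applies. ◁

**Remark 3 (Explicit gains):** With unit weights, Assumption 1 holds whenever every gain is positive and exceeds $\max_j\Delta_j-2$. This follows from Gershgorin's maximal-coordinate argument.

Suppose that $\lambda$ and $\bar x$ satisfy Definition 1 with $m\in\mathcal N_a$ and $\operatorname{Re}\lambda\ge0$. Row $m$ reads $\sum_{j\in\mathcal N_m}\bar x_j=0$, so $\bar x$ is not supported on $a$ alone. Normalize $\max_{j\ne a}|\bar x_j|=1$, and let $i\neq a$ attain the maximum. Row $m$ then gives $|\bar x_a|\le\Delta_m-1$. Row $i$ gives $\Delta_i+\theta_i\le\sum_{j\in\mathcal N_i}|\bar x_j|$, which forces $a\in\mathcal N_i$ and $1+\theta_i\le|\bar x_a|$. Hence $\theta_i\le\Delta_m-2$, a contradiction. ◁

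## IV. Numerical Example

This section exhibits a unit-weight network with positive gains in which a dominating set has infinite cost for $T=\infty$. All computations are exact.

### A. The network

Let $n=288$. The vertices are $a$, $m_l$, $p_{kl}$, $q_{kl}$, and $r_{kl}$, where $1\le k,l\le n$. For all $1\le k,l,h\le n$, include the edges

$$
(a,p_{kl}),\quad(p_{kl},q_{kh}),\quad(q_{kl},r_{kh}),\quad
(m_l,a),\quad(m_l,p_{kl}),\quad(m_l,q_{kl}),\quad(m_h,r_{kl}).
$$

The graph is connected, and $\mathcal M=\{m_1,\dots,m_n\}$ is dominating. Vertices of types $p,q,r$ have degrees $n+2$, $2n+1$, $2n$. Give them the gains $2n-2$, $n-1$, $n$, respectively, so that their diagonal entries in $\bar L$ equal $3n$. Give all other vertices gain $1$.

### B. An attack with unbounded impact

For $\mu\in\mathbb C$, put $\lambda=n(\mu-3)$ and define $\bar x$ by vertex type:

$$
\bar x_m=0,\quad\bar x_r=1,\quad\bar x_q=\mu,\quad\bar x_p=\mu^2-1,\quad\bar x_a=n(\mu^3-2\mu). \tag{7}
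$$

Away from $a$, the entries of $(\lambda I+\bar L)\bar x$ are

$$
\begin{aligned}
r:&\quad n\mu-n\mu=0,\\
q:&\quad n\mu^2-n(\mu^2-1)-n=0,\\
p:&\quad n\mu(\mu^2-1)-n(\mu^3-2\mu)-n\mu=0,\\
m:&\quad -n(\mu^3-2\mu)-n(\mu^2-1)-n\mu-n^2=-n(\mu+7)(\mu^2-6\mu+41).
\end{aligned}
$$

Take $\mu=3+4\sqrt2\,\mathrm i$. Then $\lambda$ is purely imaginary and nonzero, and $(\lambda I+\bar L)\bar x=\gamma e_a$ for some $\gamma\in\mathbb C$. The attack $\zeta(t)=\operatorname{Re}(\gamma e^{\lambda t})$ produces

$$
x(t)=\operatorname{Re}(\bar xe^{\lambda t})-e^{-\bar Lt}\operatorname{Re}\bar x .
$$

Every monitor signal decays exponentially. For $T=\infty$, we therefore have $\|x_m\|_T=0$ for all $m\in\mathcal M$, while $\|x_\rho\|_T^2=1/2$ for every $\rho$ of type $r$. All multiples of this attack are feasible in (2), so $Q(a,\mathcal M)=\infty$.

The example also shows that "negative" cannot be weakened to "nonpositive" in Lemma 2. If $(a,m_l)$ had a zero $\lambda$ with positive real part, its vector would be a multiple of $(\lambda I+\bar L)^{-1}e_a$, and hence constant on each vertex type by symmetry. The first three rows above would make it a nonzero multiple of (7) with $\operatorname{Re}\mu>3$, which the last row excludes.

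## V. Conclusion

We derived the dominating-set condition of [4] by subtracting a multiple of $b$ from the state of the unattacked vertices. Necessity holds for all positive gains and all horizons. Sufficiency holds for all positive gains on finite horizons, and under Assumption 1 on the infinite horizon, where the example shows that some condition on the gains is required. A natural next question is how far this substitution extends to several attack vertices.

## Appendix I: Proof of Lemma 1

Split $\bar x$ into $\beta=\bar x_a$ and $w=(\bar x_i)_{i\ne a}$, and work over $\mathbb C$. Definition 1 asks for $(\beta,w)\ne0$ with

$$
w\in\mathcal W,\qquad(\lambda I+K)w=\beta b .
$$

Since $b\neq0$, the case $w=0$ would force $\beta=0$. Thus $\lambda$ is a zero exactly when some nonzero $w\in\mathcal W$ satisfies $(\lambda I+K)w\in\mathbb Cb=\ker P$. Because $Pw=w$, this condition is $Fw=\lambda w$.

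Adding $\theta_0$ to the gains replaces $K$ by $K+\theta_0I$ and leaves $P$ unchanged. As $P$ is the identity on $\mathcal W$, the map $F$ becomes $F-\theta_0I$. ∎

## Appendix II: Proof of Lemma 2

If $m=a$, apply (6) to (4), whose matrix $-K$ is Hurwitz.

If $m\in\mathcal N_a$, put $w=Pz=z-vx_m\in\mathcal W$. Since $Pb=0$, equation (4) gives

$$
\dot w=-PKz=Fw-(PKv)\,x_m,\qquad w(0)=0 .
$$

This is a linear system on $\mathcal W$ driven by $x_m$ alone. Either $T<\infty$, or $F$ is Hurwitz by Lemma 1 and the hypothesis. In both cases, (6) and $z=vx_m+w$ give the claim with

$$
C=|v|+\int_0^T|e^{Ft}PKv|\,dt<\infty .\qquad∎
$$

## Appendix III: Proof of Lemma 3

Let $\varphi(t)=\cos\omega t-\cos2\omega t$, where $\omega>0$ is an integer multiple of $2\pi/T$ if $T<\infty$ and is arbitrary otherwise. Then $\varphi(0)=\dot\varphi(0)=0$ and $\|\varphi\|_T=1$.

Use (5) to choose the attack with $x_a=\dot\varphi$, and put $w=z-b\varphi$. By (4), we have $\dot w=-Kw-Kb\varphi$ and $w(0)=0$, so

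$$
w(t)=-\int_0^te^{-K(t-s)}\varphi(s)\,ds\;Kb .
$$

For $\nu>0$, the matrix

$$
\int_0^te^{-K(t-s)}e^{\mathrm i\nu s}\,ds=(K+\mathrm i\nu I)^{-1}\big(e^{\mathrm i\nu t}I-e^{-Kt}\big)
$$

has operator norm at most $2/\nu$, because $K$ is symmetric positive definite. Taking real parts at $\nu=\omega$ and $\nu=2\omega$ gives $|w(t)|\le\kappa/\omega$ for all $t\geq0$, where $\kappa=3|Kb|>0$.

Every monitor $m$ satisfies $m\ne a$ and $b_m=0$, whereas $b_\rho>0$. Hence $z=b\varphi+w$ yields

$$
\|x_m\|_T\le\kappa/\omega\quad\forall m\in\mathcal M,\qquad\|x_\rho\|_T\ge b_\rho-\kappa/\omega .
$$

Fix $\delta>0$ below all the alarm thresholds, and multiply the attack by $\omega\sqrt\delta/\kappa$. By linearity, the result is feasible in (2), and for $\omega>\kappa/b_\rho$ it shows that

$$
J_\rho(a,\mathcal M)\ge\delta\,(\omega b_\rho/\kappa-1)^2 .
$$

Letting $\omega\to\infty$ completes the proof. ∎

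## References

[1] A. Teixeira, H. Sandberg, and K. H. Johansson, "Strategic stealthy attacks: The output-to-output $\ell_2$-gain," in *Proc. 54th IEEE Conf. Decision and Control*, 2015.

[2] A. T. Nguyen, A. M. H. Teixeira, and A. Medvedev, "A single-adversary-single-detector zero-sum game in networked control systems," arXiv:2205.14001, 2022.

[3] A. T. Nguyen, S. C. Anand, and A. M. H. Teixeira, "A zero-sum game framework for optimal sensor placement in uncertain networked control systems under cyber-attacks," arXiv:2210.04091, 2022.

[4] A. T. Nguyen, A. M. H. Teixeira, and A. Medvedev, "Security allocation in networked control systems under stealthy attacks," arXiv:2308.16639, 2023.

[5] A. T. Nguyen, S. C. Anand, and A. M. H. Teixeira, "Scalable and optimal security allocation in networks against stealthy injection attacks," arXiv:2411.15319, 2024.

[6] A. T. Nguyen, S. C. Anand, and A. M. H. Teixeira, "Katz centrality-based security allocation in positive networks," arXiv:2608.05360, 2026.

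[7] S. C. Anand and A. M. H. Teixeira, "Antagonistic control: Foundations, scalability and nonlinearity," arXiv:2608.22204, 2026.

[8] P. Kudva, N. Viswanadham, and A. Ramakrishna, "Observers for linear systems with unknown inputs," *IEEE Trans. Automatic Control*, vol. 25, no. 1, pp. 113–115, 1980.

[9] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

[10] B. Briegel, D. Zelazo, M. Bürger, and F. Allgöwer, "On the zeros of consensus networks," in *Proc. 50th IEEE Conf. Decision and Control and European Control Conf.*, 2011.

[11] J. Abad Torres and S. Roy, "Graph-theoretic analysis of network input–output processes: Zero structure and its implications on remote feedback control," *Automatica*, vol. 61, 2015.
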